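# A Note on Canonical Extensions of Maximal Monotone Operators to the Bidual

Claude

*Autonomous unpublished manuscript*

We ask whether one can assign to every maximal monotone operator a maximal monotone extension to the bidual, in a way that commutes with the automorphisms of the space. We first show that Rocco's extension by fixed points is maximal only for operators of type (D). We then consider Banach spaces $X$ for which some quotient of a closed subspace is nonreflexive and either is Asplund or has the point of continuity property. On every such space we construct a linear maximal monotone operator that has a unique maximal monotone extension to the bidual without being of type (D). We deduce that no assignment of the above kind exists on $X\times X$.

*Keywords:* Monotone operator, type (D), bidual, unique extension, convex representation

*2020 Mathematics Subject Classification:* 47H05, 46B10, 47A06

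## 1. Introduction

Every maximal monotone operator $T:X\rightrightarrows X^*$ has a maximal monotone extension to $X^{**}\times X^*$, by Zorn's lemma. Gossez [6, 7, 8] showed that, for the operators now said to be of type (D), the extension is unique and is obtained by taking limits of points of the graph. He also showed that in general there may be many extensions.

Rocco [15] studied extensions that can be written down for an arbitrary $T$. Besides Gossez's closure $\overline T$, he considered two monotone extensions $\widehat T_h$ and $F_h$ attached to a convex representation $h$ of $T$, and he proved that $\overline T$ is maximal only when $T$ is of type (D). If $h$ is the Fitzpatrick function, these constructions involve no choice and do not depend on the norm. They are *canonical*, in the sense that they commute with the automorphisms of $X$. This leads to the question of the present note: is there a canonical construction that always gives a *maximal* monotone extension?

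Related questions have been studied for non-maximal operators on reflexive spaces. There, Bauschke and Wang [2] gave an explicit maximal monotone extension, and Cavagnari, Savaré and Sodini [4] obtained extensions that respect groups of isometries. The linear problem in Hilbert space goes back to Phillips [14]. Our situation is different, since $T$ is already maximal and the only points to be added lie outside $X\times X^*$.

We first show that $\widehat T_h$ and $F_h$ are maximal only for operators of type (D), although in every nonreflexive space $F_h$ can be strictly larger than $\widehat T_h$. The obstruction to all other canonical constructions comes from operators that have a *unique* maximal monotone extension without being of type (D). Marques Alves and Svaiter [12, 13] proved that these operators are affine and non-enlargeable. As far as we know, the published examples all live on spaces containing $\ell^1$ (see [5, 7]). The operators not of type (D) found on $c_0$ and on James's space in [1, 3] have many extensions. Bauschke, Borwein, Wang and Yao close [1] by asking for a general construction of linear examples with only one.

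We give such a construction whenever some quotient of a closed subspace of $X$ is nonreflexive and either is Asplund or has the point of continuity property. For these spaces, doubling the operator answers our question in the negative on $X\times X$. In particular, an Asplund space, a space with the point of continuity property or a Banach lattice, if isomorphic to its square, admits a canonical choice of maximal extensions exactly when it is reflexive.

Section 2 fixes the notation. Section 3 deals with $F_h$, and Section 4 constructs the operators with a unique extension. Section 5 proves the result on canonical extensions and examines the roles of the square and of the norm.

## 2. Notation and Preliminary Facts

Banach spaces are real, and $X$ is regarded as a subspace of $X^{**}$. We put $Z=X^{**}\times X^*$ and $Z_0=X\times X^*$. For $z=(x^{**},x^*)$ and $w=(y^{**},y^*)$ in $Z$, let

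$$\pi(z)=\langle x^{**},x^*\rangle,\qquad [z,w]=\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle .$$

Thus $\pi(z-w)=\pi(z)-[z,w]+\pi(w)$, and the bracket identifies $Z$ with the dual of $Z_0$. For $L\subseteq Z$ we write

$$L^\perp=\{z\in Z:[z,w]=0\ \ \forall w\in L\},$$

and $\delta_L$ denotes the indicator function of $L$.

A point $z$ is *monotonically related* to a set $A$ if $\pi(z-w)\ge0$ for all $w\in A$. The graph of an operator $T$ is denoted by $\mathcal G(T)$, and $T$ is *linear* if its graph is a linear subspace. Maximality is understood in $Z_0$ for operators $X\rightrightarrows X^*$, and in $Z$ for extensions to the bidual.

For a maximal monotone $T$, let $\mathcal H_T$ be the family of lower semicontinuous convex functions $h\geq\pi$ on $Z_0$ that equal $\pi$ on $\mathcal G(T)$. Its least element is the Fitzpatrick function

$$\varphi_T(z)=\sup_{w\in\mathcal G(T)}\{[z,w]-\pi(w)\}.$$

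We regard both $h^*$ and $h^{**}$ as functions on $Z$:

$$h^*(z)=\sup_{w\in Z_0}\{[z,w]-h(w)\},\qquad h^{**}(z)=\sup_{w\in Z}\{[z,w]-h^*(w)\}.$$

Then $h^{**}=h$ on $Z_0$, and

$$h^*(z)+h^{**}(w)\ge[z,w],\qquad\forall z,w\in Z.\tag{1}$$

**Definition 2.1 ([15]).** Let $T:X\rightrightarrows X^*$ be maximal monotone and $h\in\mathcal H_T$.

(a) $\mathcal G(\overline T)$ is the set of limits of bounded nets in $\mathcal G(T)$ for the $\sigma(X^{**},X^*)\otimes$ norm topology.

(b) $\mathcal G(\widehat T_h)=\{z\in Z:h^{**}(z)=\pi(z)\}$.

(c) $\mathcal G(F_h)=\{z\in Z:h^*(z)+h^{**}(z)=2\pi(z)\}$. This is the set of fixed points of $\partial h^*$.

(d) $\mathcal G(\widetilde T)$ is the set of points of $Z$ monotonically related to $\mathcal G(T)$.

The operator $T$ is of *type (D)* if $\overline T=\widetilde T$.

**Theorem 2.2.** *Let $T:X\rightrightarrows X^*$ be maximal monotone and $h\in\mathcal H_T$.*

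(a) ([15, Proposition 2.4, Theorem 3.2, Proposition 3.7]) *$\overline T$, $\widehat T_h$ and $F_h$ are monotone extensions of $T$. Moreover, $\mathcal G(\overline T)\subseteq\mathcal G(\widehat T_h)$ and $h^{**}\ge\pi$ on $Z$.*

(b) ([11, Theorem 1.2], [13, Theorem 4.4]) *$T$ is of type (D) if and only if $h^*\ge\pi$ on $Z$.*

(c) ([15, Corollary 3.4 and the proof of Proposition 3.5]) *If $\varphi_T=\pi+\delta_{\mathcal G(T)}$, then $\overline T=\widehat T_h$.*

A point $z\in\mathcal G(\widehat T_h)$ minimizes $h^{**}-\pi$. By convexity, $h^{**}(w)\ge\pi(z)+[z,w-z]$ for all $w\in Z$, so $h^*(z)\le\pi(z)$. In view of (1), $z\in\mathcal G(F_h)$. Hence

$$\mathcal G(\overline T)\subseteq\mathcal G(\widehat T_h)\subseteq\mathcal G(F_h)\subseteq\mathcal G(\widetilde T).\tag{2}$$

We call a linear subspace $L\subseteq Z_0$ *self-orthogonal* if $L^\perp\cap Z_0=L$. The following computation is standard (compare [19]).

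**Lemma 2.3.** *If the graph $L$ of $T:X\rightrightarrows X^*$ is self-orthogonal, then $T$ is maximal monotone and*

$$\mathcal G(\widetilde T)=\{z\in L^\perp:\pi(z)\ge0\},\qquad \mathcal G(\overline T)=L^{\perp\perp}\subseteq L^\perp .$$

**Proof.** Since $\pi=0$ on $L$, we have $\pi(z-l)=\pi(z)-[z,l]$ for $l\in L$. This gives the formula for $\widetilde T$, the maximality of $T$ and the equality $\varphi_T=\delta_L$. For $h=\delta_L$ we have $h^*=\delta_{L^\perp}$ and $h^{**}=\delta_{L^{\perp\perp}}$. From $L\subseteq L^\perp$ we get $L^{\perp\perp}\subseteq L^\perp$, so $\pi=0$ on $L^{\perp\perp}$. Now apply Theorem 2.2(c). □

Finally, we need some Banach space theory. A space is *Asplund* if its separable subspaces have separable duals. It has the *point of continuity property* (PCP) if every nonempty closed bounded set has a point at which its relative weak and norm topologies agree. The Radon–Nikodým property implies the PCP. A weakly Cauchy sequence is *nontrivial* if it does not converge weakly.

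**Theorem 2.4.** *Let $X$ be a nonreflexive Banach space.*

(a) ([9]) *There are bounded sequences $(x_k)$ in $X$ and $(f_j)$ in $X^*$ with $\langle x_k,f_j\rangle=1$ for $j\le k$ and $\langle x_k,f_j\rangle=0$ for $j>k$.*

(b) ([16]) *Either $X$ contains an isomorphic copy of $\ell^1$, or it contains a nontrivial weakly Cauchy sequence.*

(c) ([17]) *Every nontrivial weakly Cauchy sequence in $X$ has a basic subsequence $(s_n)$ for which the functional $\sum c_ns_n\mapsto\sum c_n$ is bounded.*

(d) ([18]) *If $X$ has the PCP, every nontrivial weakly Cauchy sequence in $X$ has a boundedly complete basic subsequence.*

## 3. Maximality of the Fixed Point Extension

By (2), the largest of Rocco's monotone extensions is $F_h$. Its graph consists of the critical points of $\pi-h^*$. The next lemma will show that, if these points form a maximal monotone set, there is only one critical value.

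**Lemma 3.1.** *Let $A\subseteq Z$ be maximal monotone, and let $g:A\to\mathbb R$ satisfy $g(z)-g(w)\le\pi(z-w)$ for all $z,w\in A$. Then $g$ is constant.*

**Proof.** Suppose that $g(z)-g(w)\le c\,\pi(z-w)$ on $A\times A$ for some $c>0$. Given $z,w\in A$, put $m=(z+w)/2$. By maximality, there is $p\in A$ with $\pi(p-m)\le0$. Then

$$g(z)-g(w)\le c\big(\pi(z-p)+\pi(p-w)\big)=c\big(2\pi(p-m)+\tfrac12\pi(z-w)\big)\le\tfrac c2\,\pi(z-w).$$

Starting from $c=1$ and iterating, we obtain $g(z)\le g(w)$ for all $z,w\in A$. □

**Theorem 3.2.** *Let $X$ be a Banach space and $T:X\rightrightarrows X^*$ be maximal monotone. The following are equivalent:*

(a) *$T$ is of type (D);*

(b) *$F_h$ is maximal monotone for every $h\in\mathcal H_T$;*

(c) *$F_h$ is maximal monotone for some $h\in\mathcal H_T$.*

*The same holds with $\widehat T_h$ in place of $F_h$.*

**Proof.** (a)⟹(b) The four sets in (2) coincide. They are monotone and contain every monotone extension of $T$, so they are maximal.

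(b)⟹(c) is clear.

(c)⟹(a) On $\mathcal G(F_h)$, let $g=\pi-h^*=h^{**}-\pi$. For $z,w\in\mathcal G(F_h)$, inequality (1) reads

$$\pi(z)-g(z)+\pi(w)+g(w)\ge[z,w],$$

that is, $g(z)-g(w)\le\pi(z-w)$. Since $g$ vanishes on $\mathcal G(T)$, Lemma 3.1 gives $g=0$. For an arbitrary $z\in Z$, maximality provides $w\in\mathcal G(F_h)$ with $\pi(z-w)\le0$. Then

$$h^*(z)\ge[z,w]-h^{**}(w)=[z,w]-\pi(w)\ge\pi(z),$$

and Theorem 2.2(b) applies.

The assertion on $\widehat T_h$ follows from (2). □

The theorem cannot be reduced to the case of $\widehat T_h$, because nonzero critical values do occur.

**Proposition 3.3.** *On every nonreflexive Banach space there are a maximal monotone operator $T$ and a point $z\in Z$ such that $z\in\mathcal G(F_h)\setminus\mathcal G(\widehat T_h)$ for all $h\in\mathcal H_T$.*

**Proof.** Take $(x_k)$ and $(f_j)$ from Theorem 2.4(a), and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $e\in X^{**}$ and $f\in X^*$ be the weak$^*$ limits along $\mathcal U$ of $x_k$ and of $f_k+f_{k+1}$. Then $f$ vanishes at each $x_k$. Hence the functionals $g_j=f_j+f_{j+1}-f$ tend weak$^*$ to $0$ along $\mathcal U$ and satisfy

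$$\langle x_k,g_j\rangle=1+\operatorname{sgn}(k-j).$$

Put $y_k=2x_{k+1}-x_k$. Then $\langle y_k,g_k\rangle=3$, and $\langle y_k,g_j\rangle\in\{0,2\}$ for $j\ne k$. The points $a_k=(x_k,-g_k)$ and $b_k=(y_k,g_k)$ satisfy $\pi(a_k)=-1$, $\pi(b_k)=3$ and

$$\pi(a_k-a_j)=0,\qquad\pi(b_k-b_j)\ge0,\qquad\pi(b_k-a_j)=2+\langle y_k,g_j\rangle-\langle x_j,g_k\rangle\ge0 .$$

Let $T$ be a maximal monotone operator whose graph contains all these points. Let $h\in\mathcal H_T$ and $z=(e,0)$.

Since $(a_k+b_k)/2=(x_{k+1},0)$, convexity gives $h(x_{k+1},0)\le1$. Hence $h^{**}(z)\le1$. For $w\in Z_0$ we have $h(w)\ge\varphi_T(w)\ge[w,a_k]+1$. Passing to the limit along $\mathcal U$ gives $h(w)\ge[w,z]+1$, so $h^*(z)\le-1$. As $\pi(z)=0$, inequality (1) forces $h^{**}(z)=1$ and $h^*(z)=-1$. □

## 4. Unique Extensions without Type (D)

The remaining extension, $\widetilde T$, is maximal monotone exactly when $T$ has a unique maximal monotone extension. In this section we construct operators with this property that are not of type (D).

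A *subquotient* of $X$ is a Banach space that is the image of a closed subspace of $X$ under a bounded linear map. A subquotient of a subquotient is again a subquotient.

**Definition 4.1.** A Banach space satisfies *condition (S)* if it has a nonreflexive subquotient that is Asplund or has the PCP.

Every space containing $c_0$ or $\ell^1$ satisfies (S). Hence so does every nonreflexive Banach lattice [10, Theorem 1.c.5].

**Lemma 4.2.** *If $X$ satisfies (S), then it has a subquotient $Y$ with a Schauder basis $(e_k)$ such that the coefficient functionals $(e_k^*)$ are uniformly bounded and:*

(a) *the sums $e_1+\dots+e_n$ converge weak$^*$ to some $e\in Y^{**}$;*

(b) *for every $y^{**}\in Y^{**}$, the series $Ry^{**}=\sum_k\langle y^{**},e_k^*\rangle e_k$ converges weak$^*$;*

(c) *either $R$ is the identity, or $R(Y^{**})\subseteq Y+\mathbb Re$.*

**Proof.** Let $W$ be the subquotient given by (S). If $W$ contains $\ell^1$, then $c_0$ is a subquotient of $X$, and its usual basis has the required properties.

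Otherwise, Theorem 2.4(b),(c) gives a weakly Cauchy basic sequence $(s_n)$ in $W$ with a bounded summing functional. These properties pass to subsequences. If $W$ has the PCP, we may therefore assume that $(s_n)$ is boundedly complete, by Theorem 2.4(d). If $W$ is Asplund, we may assume that $W$ is separable. A diagonal argument then lets us assume that

$$\sum_n|\langle s_{n+1}-s_n,w^*\rangle|<\infty\tag{3}$$

for all $w^*$ in a countable dense subset of $W^*$.

Let $Y$ be the closed span of $(s_n)$, with coefficient functionals $(s_n^*)$. Put $s_0=0$, $e_k=s_k-s_{k-1}$ and $e_k^*=\sum_{n\ge k}s_n^*$ (pointwise). Each $e_k^*$ is the summing functional composed with a tail projection of $(s_n)$, so these functionals are uniformly bounded. They are biorthogonal to $(e_k)$. For $y^{**}\in Y^{**}$, summation by parts gives

$$\sum_{k\le n}\langle y^{**},e_k^*\rangle e_k=\sum_{k<n}\langle y^{**},s_k^*\rangle s_k+\langle y^{**},e_n^*\rangle s_n .\tag{4}$$

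For $y^{**}\in Y$ the right side converges in norm to $y^{**}$. Thus $(e_k)$ is a basis of $Y$, and (a) is clear.

In the Asplund case, (3) shows that the span of $(e_k^*)$ is dense in $Y^*$. So $R$ exists and is the identity.

In the PCP case, the sums on the right side of (4) are bounded, hence norm convergent. Applying $e_1^*$ to them shows that $\langle y^{**},e_n^*\rangle$ converges. So $Ry^{**}$ exists and belongs to $Y+\mathbb Re$. □

The construction below is a discrete version of the derivative on the real line. Its duality product is the difference of two boundary terms. Nonreflexivity keeps one of them alive in the bidual, while suitable weights remove the other. The one-sided, unweighted form of recursion (6) is the one behind Gossez's operator; see [3].

**Theorem 4.3.** *Let $X$ satisfy (S). There are a self-orthogonal subspace $L\subseteq X\times X^*$ and a nonzero linear functional $\tau$ on $L^\perp$ such that*

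$$\pi(z)=\tau(z)^2,\qquad\forall z\in L^\perp .$$

*The operator $T$ with graph $L$ is maximal monotone and is not of type (D). It has a unique maximal monotone extension to the bidual, whose graph is $L^\perp$, and $\mathcal G(\overline T)=\ker\tau$.*

**Proof.** Once $L$ and $\tau$ are found, polarization gives $[z,w]=2\tau(z)\tau(w)$ on $L^\perp$, and the assertions on $T$ follow from Lemma 2.3. We first find $L$ and $\tau$ for the space $Y$ of Lemma 4.2.

*Step 1: the weights.* By Lemma 4.2(a), $(e_k)$ is weakly null. For any $m$ and $N$, the weak$^*$ open sets

$$\{y^*:|\langle e_{2k},y^*\rangle|<m^{-2}\},\qquad k>N,$$

therefore cover the unit ball of $Y^*$. By compactness, there are integers $0=N_0<N_1<\cdots$ such that, for each $m\geq1$, the sets with $N_{m-1}<k\le N_m$ already cover it. Put $\rho_k=m$ for these $k$. Then

$$\rho_k\to\infty,\qquad\liminf_k\rho_k|\langle e_{2k},y^*\rangle|=0\quad\forall y^*\in Y^*.\tag{5}$$

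Define a biorthogonal system $(w_j,w_j^*)_{j\in\mathbb Z}$ by setting, for $k\ge1$,

$$w_k=e_{2k-1}+e_{2k},\quad w_k^*=e_{2k-1}^*,\qquad w_{1-k}=\rho_ke_{2k},\quad w_{1-k}^*=\rho_k^{-1}(e_{2k}^*-e_{2k-1}^*).$$

For $z=(y^{**},y^*)$, write $a_j=\langle y^{**},w_j^*\rangle$ and $b_j=\langle w_j,y^*\rangle$. A direct computation gives

$$\sum_{j=1-n}^na_jb_j=\sum_{k=1}^{2n}\langle y^{**},e_k^*\rangle\langle e_k,y^*\rangle\longrightarrow\langle Ry^{**},y^*\rangle .$$

*Step 2: the boundary term.* Let $V$ be the space of those $z\in Y^{**}\times Y^*$ that satisfy

$$a_j+b_j=a_{j+1}-b_{j+1},\qquad\forall j\in\mathbb Z.\tag{6}$$

Denote the common value in (6) by $2p_j$. Then $a_j=p_j+p_{j-1}$ and $b_j=p_j-p_{j-1}$, so $a_jb_j=p_j^2-p_{j-1}^2$. Hence

$$\langle Ry^{**},y^*\rangle=\lim_n\,(p_n^2-p_{-n}^2),\qquad\forall z\in V.\tag{7}$$

The point $z_0=(2e-w_1,w_1^*)$ belongs to $V$, with $p_j=1$ for $j\ge1$ and $p_j=0$ for $j\le0$. Applying (7) to $z+z_0$ and to $z$ and subtracting, we see that

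$$\tau(z)=\lim_{n\to+\infty}p_n$$

exists for every $z\in V$. By (7), $p_{-n}^2$ converges as well. Now $2p_{-n}=a_{1-n}-b_{1-n}$, and (5) gives $a_{1-n}\to0$ and $\liminf_n|b_{1-n}|=0$. Thus $p_{-n}\to0$, and

$$\langle Ry^{**},y^*\rangle=\tau(z)^2,\qquad\forall z\in V.\tag{8}$$

*Step 3: the subspace.* Put

$$L=V\cap(Y\times Y^*),\qquad V_1=\{z\in V:Ry^{**}=y^{**}\}.$$

Then $L\subseteq V_1$, $z_0\in V_1$ and $\tau(z_0)=1$. For $z\in L$, both $a_n$ and $b_n$ tend to $0$ as $n\to+\infty$, so $\tau=0$ on $L$. By (8), $\pi=\tau^2$ on $V_1$, and polarization gives $V_1\subseteq L^\perp$.

The points $l_j=(w_j+w_{j+1},\,w_j^*-w_{j+1}^*)$ belong to $L$, and (6) says precisely that $[z,l_j]=0$ for all $j$. Therefore

$$L\subseteq V_1\subseteq L^\perp\subseteq V,$$

and $L$ is self-orthogonal.

It remains to check that $\pi=\tau^2$ on all of $L^\perp$. If $R$ is the identity, this is (8). Otherwise, take $z=(y^{**},y^*)\in L^\perp$ and put $\xi=y^{**}-Ry^{**}$. Since $\xi$ vanishes at every $e_k^*$, the point $z'=(Ry^{**},y^*)$ lies in $V_1$. Hence $(\xi,0)=z-z'\in L^\perp$. By Lemma 4.2(c), $z'-tz_0\in L$ for some $t\in\mathbb R$, so

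$$0=[(\xi,0),z'-tz_0]=\langle\xi,y^*-tw_1^*\rangle=\langle\xi,y^*\rangle .$$

Thus $\pi(z)=\langle Ry^{**},y^*\rangle=\tau(z)^2$.

*Step 4: from $Y$ to $X$.* Let $Q:X_1\to Y$ be a bounded linear surjection, where $X_1$ is a closed subspace of $X$. Regard $X_1^{**}$ as a subspace of $X^{**}$, and put

$$D=X_1^{**}\times\{x^*\in X^*:x^*=0\text{ on }\ker Q\}.$$

Define $\Theta:D\to Y^{**}\times Y^*$ by $\Theta(x^{**},x^*)=(Q^{**}x^{**},y^*)$, where $Q^*y^*=x^*|_{X_1}$. This map is linear and onto, preserves $\pi$, and sends $D\cap Z_0$ onto $Y\times Y^*$.

The subspace $L_X=Z_0\cap\Theta^{-1}(L)$ contains $\ker Q\times\{x^*:x^*|_{X_1}=0\}$, so $L_X^\perp\subseteq D$. Since $\Theta(L_X)=L$, it follows that $L_X^\perp=\Theta^{-1}(L^\perp)$. Hence $L_X$ is self-orthogonal, and $\tau\circ\Theta$ is the required functional. □

For $Y=c_0$ one may take $\rho_k=k$, so the example is entirely explicit. In a reflexive space every maximal monotone operator is of type (D), and we obtain the following characterization.

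**Corollary 4.4.** *Let $X$ be an Asplund space, a space with the PCP or a Banach lattice. Then $X$ is reflexive if and only if every maximal monotone operator on $X$ with a unique maximal monotone extension to the bidual is of type (D).*

## 5. Canonical Extensions

An automorphism $U$ of $X$, that is, a bounded linear bijection, acts on $Z$ by

$$U\cdot(x^{**},x^*)=\big(U^{**}x^{**},(U^{-1})^*x^*\big).$$

This action preserves $\pi$ and $Z_0$. We write $U\cdot S$ for the operator with graph $U\cdot\mathcal G(S)$, and we call $S$ *$U$-invariant* if $U\cdot S=S$.

**Definition 5.1.** Let $\mathcal C$ be the class of all maximal monotone operators on $X$, or the class of the linear ones. A *canonical rule* on $\mathcal C$ assigns to each $T\in\mathcal C$ a monotone extension $E(T)$ to the bidual, in such a way that

$$E(U\cdot T)=U\cdot E(T)$$

for every automorphism $U$ of $X$. The rule is *maximal* if every $E(T)$ is maximal monotone.

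The maps $T\mapsto\overline T$, $T\mapsto\widehat T_{\varphi_T}$ and $T\mapsto F_{\varphi_T}$ are canonical rules. We do not require a rule to be continuous, to be given by a formula or to preserve linearity. We use only the fact that $E(T)$ is $U$-invariant whenever $T$ is.

For $t>0$, consider the involution $U_t(x_1,x_2)=(tx_2,t^{-1}x_1)$ of $X\times X$.

**Theorem 5.2.** *Let $X$ satisfy (S). There is a linear maximal monotone operator $T$ on $X\times X$ such that:*

(a) *$T$ is $U_t$-invariant for every $t>0$;*

(b) *every monotone extension of $T$ to the bidual that is invariant under both $U_1$ and $U_2$ is contained in $\overline T$;*

(c) *$\overline T$ is not maximal monotone.*

*Hence there is no maximal canonical rule on $X\times X$, even for the class of linear operators.*

**Proof.** Identify $(X\times X)^{**}\times(X\times X)^*$ with $Z\times Z$ by letting $(z_1,z_2)$, where $z_i=(x_i^{**},x_i^*)$, stand for

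$$\big((x_1^{**},x_2^{**}),(x_2^*,x_1^*)\big).$$

The duality product of this point is $[z_1,z_2]$. Its bracket with $(w_1,w_2)$ is $[z_1,w_2]+[w_1,z_2]$, and

$$U_t\cdot(z_1,z_2)=(tz_2,t^{-1}z_1).$$

Take $L$ and $\tau$ from Theorem 4.3, and let $\mathcal G(T)=L\times L$. Then (a) holds. Since $(L\times L)^\perp=L^\perp\times L^\perp$, the graph of $T$ is self-orthogonal. By Lemma 2.3, $T$ is maximal monotone and

$$\mathcal G(\widetilde T)=\{(z_1,z_2)\in L^\perp\times L^\perp:\tau(z_1)\tau(z_2)\ge0\},\qquad\mathcal G(\overline T)=\ker\tau\times\ker\tau .$$

If $\tau(z_0)=1$, then $(z_0,0)$ is monotonically related to $\mathcal G(\overline T)$ and does not belong to it. This proves (c).

Let $(z_1,z_2)$ belong to the graph of a $U_t$-invariant monotone extension of $T$. Then $z_1,z_2\in L^\perp$. Comparing the point with its image under $U_t$, we get

$$0\le[z_1-tz_2,\;z_2-t^{-1}z_1]=-\frac2t\big(\tau(z_1)-t\,\tau(z_2)\big)^2 .$$

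So $\tau(z_1)=t\,\tau(z_2)$. If this holds for both $t=1$ and $t=2$, then $\tau(z_1)=\tau(z_2)=0$, which proves (b). □

For this operator, then, no canonical rule adds a single point to Gossez's closure.

**Corollary 5.3.** *Let $X$ be an Asplund space, a space with the PCP or a Banach lattice, and assume that $X$ is isomorphic to $X\times X$. The following are equivalent:*

(a) *$X$ is reflexive;*

(b) *the maximal monotone operators on $X$ admit a maximal canonical rule;*

(c) *the linear maximal monotone operators on $X$ admit a maximal canonical rule.*

**Proof.** For (a)⟹(b), take $E(T)=T$. The implication (b)⟹(c) is clear. If $X$ is not reflexive, it satisfies (S), and an isomorphism transports the operator and the involutions of Theorem 5.2 to $X$. So (c) fails. □

In particular, there is no maximal canonical rule on $c_0$, $\ell^1$, $\ell^\infty$, $L^1[0,1]$ or $C[0,1]$.

The square cannot be omitted from Theorem 5.2. James's space $J$ has a separable dual, so the theorem applies to $J\times J$. On $J$ itself, the opposite conclusion holds for linear operators.

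**Proposition 5.4.** *If $\dim X^{**}/X=1$, then the linear maximal monotone operators on $X$ admit a maximal canonical rule.*

**Proof.** Let $T$ be such an operator. Its graph $L$ is a closed subspace. If $\mathcal G(\widetilde T)=L$, put $E(T)=T$. Assume from now on that this is not the case.

Let $H$ be the Hilbert space associated with the positive semidefinite form $[\cdot,\cdot]$ on $L$, and let $j:L\to H$ be the natural map. The symmetric form

$$B\big((z,\eta),(w,\zeta)\big)=[z,w]-(\eta\,|\,\zeta)$$

identifies $Z\times H$ with the dual of $Z_0\times H$. Let $\Lambda=\{(l,jl):l\in L\}$, and let $V\subseteq Z\times H$ be its annihilator. Put $V_0=V\cap(Z_0\times H)$, and let $P$ be the annihilator of $V_0$. Then $\Lambda\subseteq V_0\cap P$ and $P\subseteq V$.

We have $\pi(z-l)=\pi(z)-[z,l]+\frac12\|jl\|^2$ for $l\in L$. Minimizing over $l$ shows that $z\in\mathcal G(\widetilde T)$ if and only if there is $v=(z,\eta)\in V$ with $B(v,v)\ge0$. Since $T$ is maximal, $B$ is therefore negative definite on the Banach space $N=V_0/\Lambda$. In particular, $V_0\cap P=\Lambda$. Our assumption provides $v\in V\setminus V_0$ with $B(v,v)\ge0$, and so $\dim V/V_0=1$.

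The operator $\iota:N\to N^*=V/P$ induced by $B$ is injective, and its range has codimension at most one. Its range is thus closed, and $\iota$ is bounded below. The Cauchy–Schwarz inequality gives

$$\|\iota n\|^2\le\|\iota\|\,|B(n,n)|,\qquad\forall n\in N.$$

Hence $-B$ defines an equivalent Hilbert norm on $N$. By the Riesz theorem, $\iota$ is onto, that is, $V=V_0+P$.

Write $v=v_0+p$ with $v_0\in V_0$ and $p\in P$. Then $P=\Lambda+\mathbb Rp$ and $B(p,p)=B(v,v)-B(v_0,v_0)\ge0$. Define $\mathcal G(E(T))$ to be the projection of $P$ onto $Z$. It has the form $L+\mathbb Rz$ with $z\in\mathcal G(\widetilde T)\setminus Z_0$, so it is monotone.

If $w$ is monotonically related to $L+\mathbb Rz$, then so is $w-tz$ for every $t$. Choosing $t$ with $w-tz\in Z_0$, we get $w-tz\in L$. Thus $E(T)$ is maximal. Finally, $P$ is defined from $L$, $Z_0$ and the bracket alone, so the rule is canonical. □

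One may also let a rule depend on the norm, and ask only that it commute with linear isometries. On $\ell^1$ this does not help, if the rule is to send linear operators to linear ones.

**Proposition 5.5.** *There are a bounded skew operator $A:\ell^1\to\ell^\infty$ and a surjective linear isometry $U$ of $\ell^1$ such that $A$ is $U$-invariant, but no linear maximal monotone extension of $A$ to the bidual is $U$-invariant.*

**Proof.** Choose a measurable function $\omega$ on the unit circle, with values $\pm1$, that is even ($\omega(\bar\zeta)=\omega(\zeta)$) and takes each value on a set of positive measure in every arc. Let $C$ be the Fourier multiplier with symbol $\omega$. It is a bounded symmetric operator on the real space $\ell^2(\mathbb Z)$.

Write the elements of $X=\ell^1(\mathbb N\times\mathbb Z)$ as sequences $x=(x_n)$ of rows $x_n\in\ell^1(\mathbb Z)$. Define $K_n,K:X\to\ell^2(\mathbb Z)$ by $K_nx=x_n$ and $Kx=\sum_nx_n$. Let

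$$\langle x',Ax\rangle=\sum_{n,m}\operatorname{sgn}(m-n)\,(x_n'\,|\,Cx_m),$$

and let $U$ shift every row. Then $A$ is bounded, skew and $U$-invariant. Its graph $L$ is self-orthogonal, because $L^\perp=\{(x^{**},-A^*x^{**}):x^{**}\in X^{**}\}$.

Fix $z=(x^{**},-A^*x^{**})$ and put $y_n=K_n^{**}x^{**}$. By Goldstine's theorem and Fatou's lemma, $\sum_n\|y_n\|_1\le\|x^{**}\|$ and $K^{**}x^{**}\in\ell^1(\mathbb Z)$. Set

$$y=\sum_ny_n,\qquad\lambda=\lambda(z)=K^{**}x^{**}-y,\qquad r_n=y_n+2\sum_{m>n}y_m .$$

The $n$-th row of $-A^*x^{**}$ is

$$C\Big(K^{**}x^{**}-y_n-2\sum_{m<n}y_m\Big)=C(\lambda-y+r_n).$$

Since $r_n\to0$, we have $-A^*x^{**}=K^*C(\lambda-y)+\sum_nK_n^*Cr_n$, with convergence in norm. As $\sum_n(y_n\,|\,Cr_n)=(y\,|\,Cy)$, it follows that

$$\pi(z)=\big(\lambda+y\,|\,C(\lambda-y)\big)+(y\,|\,Cy)=(\lambda\,|\,C\lambda)=\int\omega\,|\hat\lambda|^2 .\tag{9}$$

Every $\lambda\in\ell^1(\mathbb Z)$ occurs: place $\lambda$ in the $n$-th row and take a weak$^*$ cluster point as $n\to\infty$. Since $\ell^1(\mathbb Z)$ is dense in $\ell^2(\mathbb Z)$, there is $z_+\in L^\perp$ with $\pi(z_+)>0$.

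Let $S$ be a linear $U$-invariant monotone extension of $A$, and let $z\in\mathcal G(S)\subseteq L^\perp$. The action of $U$ shifts $\lambda(z)$. So (9) gives $\int\omega\,q^2|\hat\lambda|^2\ge0$ for every real cosine polynomial $q$. As $\omega|\hat\lambda|^2$ is even, it must be nonnegative almost everywhere. The continuous function $\hat\lambda$ then vanishes on a dense set, so $\lambda(z)=0$.

By (9), $\pi$ vanishes on $\mathcal G(S)$, and $\pi(z_+-z)=\pi(z_+)>0$ for all $z\in\mathcal G(S)$. Hence $S$ is not maximal. □

**Remark 5.6.** Three questions are left open.

(a) We do not know whether Theorems 4.3 and 5.2 hold for every nonreflexive space, although we know of no nonreflexive space that fails (S).

(b) We do not know whether Proposition 5.4 extends to nonlinear operators.

(c) We do not know whether every maximal monotone operator has a maximal monotone extension to the bidual, possibly nonlinear, that is invariant under all the linear isometries preserving the operator.
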